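# THE RANGE OF GRADIENTS OF GAUSSIAN DISTRIBUTION FUNCTIONS WITH NONNEGATIVE CORRELATIONS: APPLICATION TO SHARP SENSITIVITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all vectors that occur, at a given probability level, as gradients of regular standard Gaussian distribution functions with nonnegative correlations. They form an explicit convex set, and in every direction the longest gradient belongs to independent components. For arbitrary regular correlation matrices and levels of at least one half, the smallest maximum norm of the gradient on a level set is obtained from a single convex program. We also find the exact large-dimension asymptotics of its worst case when the correlations do not exceed a fixed $\rho\in(0,1)$. As an application, we show that among nonnegative correlations, independence minimizes the sensitivity of optimal values in linear probabilistically constrained problems whose matrix has full row rank. It likewise minimizes the variance, and every interquantile distance, of the maximum of standard Gaussian variables.

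*2020 Mathematics Subject Classification.* 90C15; 90C31; 60E15.

*Key words and phrases.* Probabilistic constraints, Gaussian distribution function, sensitivity of optimal values, Slepian's inequality, dispersive order.

## 1. Introduction.

A linear program whose right-hand side $\xi$ is unknown at the time of decision is often modelled as

$$\min\{c^Tx\mid \mathbb P(Ax\ge\xi)\ge p\},\tag{1}$$

where $A$ is a matrix of order $(s,n)$ and $p\in(0,1)$ is a safety level. Suppose that $\xi\sim\mathcal N(\mu,\Sigma)$, and let $R=(r_{ij})$ and $D$ be the correlation matrix and the diagonal part of $\Sigma$. The constraint then reads $\Phi^R(D^{-1/2}(Ax-\mu))\ge p$, where $\Phi^R$ is the distribution function of $\mathcal N(0,R)$.

Henrion [10] showed that both the precision of computed gradients and the sensitivity of the optimal value of (1) are controlled by

$$\varkappa(R,p):=\inf\{\|\nabla\Phi^R(z)\|_\infty\mid\Phi^R(z)=p\}.$$

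Let $f$, $F$ and $q_p$ denote the density, distribution function and $p$-quantile of $\mathcal N(0,1)$. For $p\ge1/2$, he proved that

$$\varkappa(I_s,p)\ge\varkappa_s(p):=f(q_{p^{1/s}})\,p^{1-1/s}.\tag{2}$$

He obtained a second estimate for the so-called amenable matrices, which have nonnegative entries. That estimate deteriorates much faster with the dimension than (2). One may wonder whether the loss comes from the proof, or whether positive correlation always flattens the distribution function. We therefore ask:

*Which vectors are gradients, at level $p$, of a Gaussian distribution function with nonnegative correlations?*

Slepian's inequality [17] does not decide this. It compares function values at a fixed argument, whereas here derivatives must be compared on level sets that move with $R$.

Define a function $\Lambda$ by $\Lambda(f(y)/F(y))=-\log F(y)$. We show in Section 2 that, for $s\ge2$ and regular $R$, the gradients in question are exactly the vectors $v$ with positive components such that

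$$\sum_{i=1}^s v_i>f(q_p)\qquad\text{and}\qquad\sum_{i=1}^s\Lambda(v_i/p)\le\log(1/p).\tag{3}$$

The first condition is Gaussian isoperimetry. The second is the main new inequality. It implies that the lower estimate $\varkappa_s(p)$ for independent components is an *upper* estimate for the mean partial derivative under any nonnegative correlations.

Section 3 deals with correlations of arbitrary sign. We compute $\varkappa(R,p)$ for $p\ge1/2$, and we show that its worst value over correlations not exceeding $\rho\in(0,1)$ is asymptotically $f(q_p)/(s\sqrt\rho)$. Section 4 applies (3) to problem (1) and to Gaussian maxima.

Upper estimates for gradients have mostly been studied under the name of anti-concentration. Nazarov's inequality [14, 4] gives $\|\nabla\Phi^R\|_1\le\sqrt{2\log s}+2$ for every $R$, and further density and variance bounds for Gaussian maxima appear in [6, 9, 20]. These results allow negative correlations, but they do not identify an extremal distribution in fixed dimension. The recent exact comparison in [13] concerns, like Slepian's, the values of the distribution function. The closest antecedent of our inequality known to us is Neeman's noise stability theorem [15]; see Remark 2.5.

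Throughout, $s\ge2$, $p\in(0,1)$, and all covariance matrices are positive definite unless stated otherwise. Inequalities between vectors or matrices are componentwise, so $R\ge0$ means nonnegative correlations. We write $\mathbf 1=(1,\dots,1)^T$ and $\|\cdot\|$ for the Euclidean norm. The correlation matrix whose off-diagonal entries all equal $\rho$ is denoted by $R_\rho$.

## 2. The range of gradients under nonnegative correlations.

We begin with some known facts. Let $X\sim\mathcal N(0,R)$, $\Phi:=\Phi^R$ and $\Phi_i:=\partial\Phi/\partial z_i$. The vector $(X_j-r_{ji}X_i)_{j\ne i}$ has a positive density and is independent of $X_i$. This gives the reduction formula on which [10] is based:

$$\Phi_i(z)=f(z_i)P_i(z),\qquad P_i(z):=\mathbb P\big(X_j-r_{ji}X_i\le z_j-r_{ji}z_i\ \ \forall j\ne i\big).\tag{4}$$

In particular, $\Phi_i$ is positive and nondecreasing in $z_j$ for $j\neq i$. Differentiating the density of $X$ under a translation yields

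$$R\nabla\Phi(z)=-\mathbb E\big[X\,1_{\{X\le z\}}\big].\tag{5}$$

Ehrhard's inequality [7] states that, for a regular Gaussian measure $\gamma$, closed convex sets $K,K'$ of positive measure and $t\in(0,1)$,

$$F^{-1}\big(\gamma((1-t)K+tK')\big)\ge(1-t)F^{-1}(\gamma(K))+tF^{-1}(\gamma(K')).$$

Applied to orthants, it shows that

$$u:=F^{-1}\circ\Phi\quad\text{is concave on }\mathbb R^s.\tag{6}$$

The next lemma contains two classical estimates in the form needed below.

**Lemma 2.1.** *If $\Phi(z)=p$, then $\|\nabla\Phi(z)\|_1>f(q_p)$ and $\nabla\Phi(z)^TR\nabla\Phi(z)\le f(q_p)^2$.*

*Proof.* Let $m:=\min_i z_i$. Since $X$ has a positive density and $s\ge2$, we have $u(z)<m$. Fix $m'\in(u(z),m)$. For large $t$,

$$1-\Phi(z+t\mathbf 1)\le s(1-F(m+t))\le1-F(m'+t),$$

so that $u(z+t\mathbf 1)>u(z)+t$. By (6), $\mathbf 1^T\nabla u(z)>1$, which is the first assertion.

Put $a:=(\nabla\Phi(z)^TR\nabla\Phi(z))^{1/2}$. The variable $N:=-\nabla\Phi(z)^TX/a$ is standard Gaussian, and $a=\mathbb E[N1_{\{X\le z\}}]$ by (5). Among events of probability $p$, the integral of $N$ is largest on $\{N\ge-q_p\}$, where it equals $f(q_p)$. □

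Our tool is a martingale interpolation familiar from proofs of Gaussian isoperimetry [1, 2, 8]. Fix $z$, and let $B_t$ be a Brownian motion with covariance $tR$ and natural filtration $(\mathcal F_t)$. For $t\in[0,1)$, put

$$Z_t:=\frac{z-B_t}{\sqrt{1-t}},\qquad p_t:=\Phi(Z_t),\qquad G_t:=\frac{\nabla\Phi(Z_t)}{\sqrt{1-t}}.$$

**Lemma 2.2.** *Let $J$ be continuous and concave on $[0,1]$, twice continuously differentiable on $(0,1)$, and zero at $0$ and $1$. Then, also for $s=1$,*

$$J(\Phi(z))=\frac12\int_0^1\mathbb E\big[-J''(p_t)\,G_t^TRG_t\big]\,dt.\tag{7}$$

*Moreover, $G_t$ is a martingale on $[0,1)$, and*

$$\mathbb E[P_i(Z_t)\mid B_{t,i}]=P_i(z),\qquad i=1,\dots,s.\tag{8}$$

*Proof.* The process $p_t=\mathbb P(B_1\le z\mid\mathcal F_t)$ is a continuous martingale with values in $(0,1)$. It tends to $0$ or $1$ almost surely as $t\to1$, and its quadratic variation has density $G_t^TRG_t$. Let $T_k$ be the minimum of $1-1/k$ and the exit time of $p_t$ from $(1/k,1-1/k)$. Itô's formula gives

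$$J(p_0)-\mathbb EJ(p_{T_k})=\frac12\,\mathbb E\int_0^{T_k}-J''(p_t)\,G_t^TRG_t\,dt.$$

Since $T_k\uparrow1$, bounded and monotone convergence yield (7).

The martingale property of $G_t$ follows by differentiating that of $p_t$ with respect to $z$. This is permitted because $\nabla\Phi$ is bounded.

Finally, $W_t:=(B_{t,j}-r_{ji}B_{t,i})_{j\ne i}$ is a Brownian motion independent of the $i$-th component of $B$. By (4),

$$P_i(Z_t)=\mathbb P\big(W_1\le(z_j-r_{ji}z_i)_{j\ne i}\mid W_t\big).$$

This variable is independent of $B_{t,i}$ and has mean $P_i(z)$, which proves (8). □

The signs of the correlations enter through the following observation. From now on, $h:=f/F$.

**Lemma 2.3.** *If $R\ge0$, then for all $z$ and $i$,*

$$\frac{\Phi_i(z)}{\Phi(z)}\le h(z_i)\le\frac{(R\nabla\Phi(z))_i}{\Phi(z)}.\tag{9}$$

*If all off-diagonal entries of $R$ are nonpositive, both inequalities are reversed. In either case they are strict when $r_{ij}\ne0$ for some $j\ne i$.*

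*Proof.* Let $\omega(x)$ be the value of $P_i$ at the point obtained from $z$ by replacing $z_i$ with $x$. By (4) and (5),

$$\Phi(z)=\int_{-\infty}^{z_i}\omega(x)f(x)\,dx,\qquad(R\nabla\Phi(z))_i=\int_{-\infty}^{z_i}(-x)\,\omega(x)f(x)\,dx.$$

If $R\ge0$, then $\omega$ is nonincreasing. Hence $\Phi(z)\ge\omega(z_i)F(z_i)$, which is the first inequality. The nonincreasing functions $-x$ and $\omega(x)$ have nonnegative covariance under the probability density $f/F(z_i)$ on $(-\infty,z_i]$. The mean of $-x$ under this density is $h(z_i)$, so the second inequality follows.

For nonpositive correlations, $\omega$ is nondecreasing and both steps are reversed. If $r_{ij}\ne0$ for some $j\ne i$, then $\omega$ is strictly monotone and both steps are strict. □

We need a few properties of $\Lambda$. One has $h'(y)=-h(y)(y+h(y))$ and, for a standard Gaussian variable $N$,

$$y+h(y)=\mathbb E[y-N\mid N\le y]>0,\qquad 1+h'(y)=\operatorname{Var}(N\mid N\le y)>0.$$

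Thus $h$ is a decreasing bijection from $\mathbb R$ onto $(0,\infty)$, and the relation $\Lambda(h(y))=-\log F(y)$ gives $\Lambda'(h(y))=1/(y+h(y))$. Consequently, $\Lambda$ is a strictly convex, increasing bijection of $(0,\infty)$. In particular, $\Lambda(x)/x$ is increasing.

**Theorem 2.4.** *Let $R\ge0$ and $\Phi^R(z)=p$. Then*

$$\sum_{i=1}^s\Lambda\Big(\frac1p\,\frac{\partial\Phi^R}{\partial z_i}(z)\Big)\le\log\frac1p,\tag{10}$$

*and consequently*

$$\|\nabla\Phi^R(z)\|_1\le s\,\varkappa_s(p).\tag{11}$$

*If instead all off-diagonal entries of $R$ are nonpositive, then (10) is reversed. In both cases, equality holds in (10) if and only if $R=I_s$.*

*Proof.* Let $R\ge0$ and $H(x):=-x\log x$, so that $-H''(x)=1/x$. We use (7), then (4) and the second inequality of (9) at the point $Z_t$, and then (8):

$$
\begin{aligned}
H(p)&=\sum_{i=1}^s\int_0^1\mathbb E\Big[\Phi_i(Z_t)\,\frac{(R\nabla\Phi(Z_t))_i}{\Phi(Z_t)}\Big]\frac{dt}{2(1-t)}\\
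&\ge\sum_{i=1}^s\int_0^1\mathbb E\Big[P_i(Z_t)\,\frac{f(Z_{t,i})^2}{F(Z_{t,i})}\Big]\frac{dt}{2(1-t)}\\
&=\sum_{i=1}^sP_i(z)\int_0^1\mathbb E\Big[\frac{f(Z_{t,i})^2}{F(Z_{t,i})}\Big]\frac{dt}{2(1-t)}.
\end{aligned}
$$

The last integral no longer involves $R$. By (7) in dimension one, it equals $H(F(z_i))$. Therefore,

$$\sum_{i=1}^sP_i(z)\,H(F(z_i))\le H(\Phi(z)).\tag{12}$$

Put $g_i:=\Phi_i(z)/p$. After division by $p$, inequality (12) becomes

$$\sum_{i=1}^s g_i\,\frac{\Lambda(h(z_i))}{h(z_i)}\le\log\frac1p.$$

By (9), $g_i\le h(z_i)$. As $\Lambda(x)/x$ is increasing, the $i$-th summand is at least $\Lambda(g_i)$. This proves (10).

For nonpositive correlations, both estimates are reversed. They are equalities if $R=I_s$, and they are strict otherwise by Lemma 2.3.

Finally, Jensen's inequality and (10) give

$$\Lambda\Big(\frac1s\sum_ig_i\Big)\le\frac1s\log\frac1p=\Lambda\big(h(q_{p^{1/s}})\big).$$

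Since $p\,h(q_{p^{1/s}})=\varkappa_s(p)$, this is (11). □

**Remark 2.5.** Let $C$ be the copula of $\Phi^R$, and let $a^t$ denote the componentwise power of $a\in(0,1)^s$. Inequality (12) says that $C(a^t)^{1/t}$ is nondecreasing in $t>0$. Neeman's theorem [15], applied to orthants, gives $C(a^k)\ge C(a)^k$ for positive integers $k$. That discrete comparison does not by itself bound a derivative.

The hypothesis $R\ge0$ is also necessary for (10) to hold at every $z$. If $r_{ij}<0$, let all other components of $z$ tend to $+\infty$ and use the strict reverse inequality in dimension two.

To show that (3) contains all restrictions, we generate gradients of a prescribed direction $w>0$ by the auxiliary problem

$$V^R(p):=\min\{w^Tz\mid\Phi^R(z)\ge p\}.\tag{13}$$

By (6), this is a convex program.

**Lemma 2.6.** *Problem (13) has a solution. The function $V^R$ is differentiable and $V^R\circ F$ is convex. Every solution $\bar z$ satisfies $\Phi^R(\bar z)=p$ and*

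$$\nabla\Phi^R(\bar z)=w/L(R),\qquad\text{where }L(R):=(V^R)'(p).$$

*Proof.* Feasible points satisfy $z\ge q_p\mathbf 1$, so a solution $\bar z$ exists. The constraint is active there, and the multiplier rule gives $w=L\nabla\Phi(\bar z)$ for some $L>0$. Convexity of $V^R\circ F$ follows from (6). Furthermore,

$$V^R(\Phi(\bar z+t\mathbf 1))\le V^R(p)+t\|w\|_1,$$

with equality at $t=0$. The map $t\mapsto\Phi(\bar z+t\mathbf 1)$ is smooth and has derivative $\|w\|_1/L>0$ at $0$. A convex function touched from above by a differentiable function is differentiable at the contact point, with the same derivative. Applying this to $V^R\circ F$ gives $(V^R)'(p)=L$. □

**Theorem 2.7.** *For $v\in\mathbb R^s$, the following are equivalent:*

1. *$v=\nabla\Phi^R(z)$ for some $R\ge0$ and some $z$ with $\Phi^R(z)=p$.*
2. *$v>0$ and $v$ satisfies (3).*
3. *Statement 1 holds with $R=R_\rho$ for some $\rho\in[0,1)$.*

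*In particular, the set of these vectors is convex.*

*Proof.* Lemma 2.1 and Theorem 2.4 show that 1 implies 2, and 3 trivially implies 1. Assume 2, and take $w=v$ in (13).

For this proof we also admit $\rho=1$. In that case $\Phi^{R_1}(z)=F(\min_iz_i)$ and $V^{R_1}(p)=\|v\|_1q_p$. The first condition in (3) gives

$$L(R_1)=\|v\|_1/f(q_p)>1.$$

For $\rho=0$, equality in (10) gives $\sum_i\Lambda\big(v_i/(pL(R_0))\big)=\log(1/p)$. The second condition in (3) therefore implies $L(R_0)\le1$.

We claim that $L(R_\rho)$ is continuous on $[0,1]$. If $\rho_k\to\rho$, then $\Phi^{R_{\rho_k}}\to\Phi^{R_\rho}$ uniformly, because the distributions converge weakly and the limiting distribution function is continuous. For every level $p'$, every small $\varepsilon>0$ and all large $k$, it follows that

$$V^{R_\rho}(p'-\varepsilon)\le V^{R_{\rho_k}}(p')\le V^{R_\rho}(p'+\varepsilon).$$

Hence the differentiable convex functions $V^{R_{\rho_k}}\circ F$ converge pointwise to the differentiable function $V^{R_\rho}\circ F$. Their derivatives then converge as well, which proves the claim.

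Thus $L(R_\rho)=1$ for some $\rho\in[0,1)$, and Lemma 2.6 yields statement 3. The set is convex because $\Lambda$ is. □

## 3. Optimal lower estimates for the norm of gradients.

We now allow correlations of either sign. The definition of $\varkappa(R,p)$ involves a minimization over an unbounded, nonconvex set. The following comparison principle reduces it to a convex program. Its proof combines (6) with a lattice argument in the manner of Topkis [19]. A related uniqueness theorem for the Gaussian Minkowski problem, with the same threshold $1/2$, is proved in [11].

**Proposition 3.1.** *If $\Phi(z)\ge1/2$ and $\nabla\Phi(z)\le\nabla\Phi(z')$, then $z\ge z'$.*

*Proof.* Suppose that the componentwise positive part $d:=(z'-z)_+$ is nonzero. We have $z+d\ge z'$, with equality in each component $i$ for which $d_i>0$. For these $i$, formula (4) gives

$$\Phi_i(z+d)\ge\Phi_i(z')\ge\Phi_i(z).$$

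Thus the derivative of $t\mapsto\Phi(z+td)$ is at least as large at $t=1$ as at $t=0$.

On the other hand, this derivative equals $f(u(z+td))\cdot d^T\nabla u(z+td)$. The first factor is strictly decreasing for $t\ge0$, because $u(z+td)$ is nonnegative and strictly increasing. The second factor is positive and, by (6), nonincreasing. This is a contradiction. □

The threshold cannot be lowered, as one sees from $R=I_2$, $z=(-\varepsilon,T)$ and $z'=(0,T)$ with small $\varepsilon>0$ and large $T$.

**Theorem 3.2.** *Let $R$ be any positive definite correlation matrix and let $p\ge1/2$. The convex program*

$$\min\{z_1+\dots+z_s\mid\Phi^R(z)\ge p\}$$

*has a unique solution $z^*$. All partial derivatives of $\Phi^R$ at $z^*$ equal $\varkappa(R,p)$, and $z^*$ is the only point at which the infimum defining $\varkappa(R,p)$ is attained.*

*Proof.* By Lemma 2.6, a solution $z^*$ exists, and all solutions lie on the level set and have the same gradient $k\mathbf 1$. Suppose that $\Phi(z)=p$ and $\|\nabla\Phi(z)\|_\infty\le k$. Proposition 3.1 gives $z\ge z^*$. Since $\Phi$ is strictly increasing in each variable, $z=z^*$. All assertions follow. □

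**Corollary 3.3.** *For $p\ge1/2$,*

$$\{\varkappa(R,p)\mid R\ge0\}=\Big(\frac{f(q_p)}s,\ \varkappa_s(p)\Big],$$

*and among these matrices only $I_s$ attains the right endpoint. If all off-diagonal entries of $R$ are nonpositive, then $\varkappa(R,p)\ge\varkappa_s(p)$ for every $p\in(0,1)$.*

*Proof.* The preceding proof shows that $\varkappa(R,p)=k$ if and only if $k\mathbf 1$ is a gradient of $\Phi^R$ at level $p$. The first assertion therefore follows from Theorems 2.4 and 2.7. For nonpositive correlations, the reverse of (10) gives $s\Lambda(\|\nabla\Phi(z)\|_\infty/p)\ge\log(1/p)$, which is the second assertion. □

Estimate (2) thus extends unchanged to nonpositive correlations, whereas it fails for every nonnegative correlation matrix other than the identity.

The estimate for correlated components in [10, Theorem 2.7] involves the largest correlation coefficient. We now determine the true effect of this parameter in large dimension, without assuming amenability. The use of hypercontractivity below follows Talagrand [18]. Related arguments occur in work on influences [5, 12] and on Gaussian maxima [3].

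**Proposition 3.4.** *Let $\rho\in[0,1)$, let $r_{ij}\le\rho$ for all $i\ne j$, and let $\Phi(z)=p$. Put $\sigma:=\|\nabla\Phi(z)\|_1$ and $k:=\|\nabla\Phi(z)\|_\infty$. Then*

$$f(q_p)\le\sqrt\rho\,\sigma+4\sqrt\sigma\,\big(\log(1/k)\big)^{-1/4}.\tag{14}$$

*Proof.* Note that $k\le f(0)<1$ by (4). The function $J(x):=f(q_x)$ satisfies $J''=-1/J$, and Lemma 2.1 gives $(G_t^TRG_t)^{1/2}\le J(p_t)/\sqrt{1-t}$. Hence, by (7),

$$f(q_p)\le\int_0^1\mathbb E\big[(G_t^TRG_t)^{1/2}\big]\frac{dt}{2\sqrt{1-t}}.$$

As $G_t\ge0$, we have $G_t^TRG_t\le\rho\|G_t\|_1^2+\|G_t\|^2$. The martingale property gives $\mathbb E\|G_t\|_1=\sigma$. Therefore,

$$f(q_p)\le\sqrt\rho\,\sigma+\int_0^1\big(\mathbb E\|G_t\|^2\big)^{1/2}\frac{dt}{2\sqrt{1-t}}.\tag{15}$$

Nelson's hypercontractive inequality [16] states that, for $0<t<r$ and bounded measurable $\phi$,

$$\big\|\mathbb E[\phi(B_r)\mid B_t]\big\|_{L^2}\le\|\phi(B_r)\|_{L^{1+t/r}}.$$

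We apply it with $r=\sqrt t$, so that $t/r=r$, and with $\phi(B_r)=G_{r,i}$. This variable has mean $\Phi_i(z)$. Since $1-r\ge(1-t)/2$, it satisfies

$$0\le G_{r,i}\le\frac{f(0)}{\sqrt{1-r}}\le b:=\frac1{\sqrt{1-t}}.$$

Using $b\ge1$ and $(1-r)/(1+r)\ge(1-t)/4$, we obtain

$$\mathbb EG_{t,i}^2\le\big(b^r\Phi_i(z)\big)^{2/(1+r)}\le b\,\Phi_i(z)\,k^{(1-t)/4}.$$

After summation over $i$, the integral in (15) is at most

$$\frac{\sqrt\sigma}2\int_0^\infty x^{-3/4}k^{x/8}\,dx=\frac{8^{1/4}\,\Gamma(1/4)}2\,\sqrt\sigma\,\big(\log(1/k)\big)^{-1/4}.$$

The numerical factor is less than $4$. □

**Theorem 3.5.** *Let $\rho,p\in(0,1)$ and $a:=f(q_p)/\sqrt\rho$. Let $\underline\varkappa_s$ be the infimum of $\varkappa(R,p)$ over all $R$ of order $(s,s)$ with $r_{ij}\le\rho$ for $i\ne j$. Then, for $s>a$,*

$$a-4\sqrt{a/\rho}\,\big(\log(s/a)\big)^{-1/4}\le s\,\underline\varkappa_s\le s\,\varkappa(R_\rho,p)\le a.$$

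*In particular, $s\,\underline\varkappa_s\to f(q_p)/\sqrt\rho$ as $s\to\infty$.*

*Proof.* Let $R$, $z$, $\sigma$ and $k$ be as in Proposition 3.4. For the first inequality, only the case $sk<a$ needs attention. Then $\sigma\le sk<a$ and $\log(1/k)>\log(s/a)$, so (14) gives

$$f(q_p)\le\sqrt\rho\,sk+4\sqrt a\,\big(\log(s/a)\big)^{-1/4}.$$

Division by $\sqrt\rho$ proves the first inequality. The second is trivial.

For the third, let $M^*$ be the maximum of $s$ independent standard Gaussian variables. Then

$$\Phi^{R_\rho}(\tau\mathbf 1)=\mathbb EF(Y_\tau),\qquad Y_\tau:=\frac{\tau-\sqrt{1-\rho}\,M^*}{\sqrt\rho}.$$

Choose $\tau$ so that this probability equals $p$. All partial derivatives at $\tau\mathbf 1$ agree by symmetry. Differentiating in $\tau$ and using the concavity of $x\mapsto f(q_x)$, we get

$$s\|\nabla\Phi^{R_\rho}(\tau\mathbf 1)\|_\infty=\frac{\mathbb Ef(Y_\tau)}{\sqrt\rho}\le\frac{f(q_p)}{\sqrt\rho}=a.\qquad\square$$

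The error term decays slowly, so in moderate dimension Theorem 3.2 or the bound $\varkappa(R,p)\ge f(q_p)/s$ from Lemma 2.1 is more useful. We do not know whether $R_\rho$ is the exact worst case for each fixed $s$.

**Remark 3.6.** By [10, (19)], the error of the normalized gradient computed through (4) is at most $2\max_if(z_i)/\|\nabla\Phi(z)\|_\infty$ times the error of the function values. If $\Phi(z)=p\ge1/2$, then $f(z_i)\le f(q_p)$. The factor is therefore less than $2s$ for every $R$, and at most $(2+o(1))\sqrt\rho\,s$ in the setting of Theorem 3.5.

## 4. Sensitivity of optimal values and dispersion of Gaussian maxima.

We return to problem (1). Let $\varphi(\eta)$ be its optimal value when $\xi$ is replaced by an arbitrary random vector $\eta$, and let

$$\Delta(\xi,\eta):=\sup_z|\mathbb P(\xi\le z)-\mathbb P(\eta\le z)|$$

be the Kolmogorov distance. Following [10], we measure sensitivity by the maximal increasing slope

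$$|\nabla^+\varphi(\xi)|:=\limsup_{\Delta(\xi,\eta)\downarrow0}\frac{[\varphi(\eta)-\varphi(\xi)]_+}{\Delta(\xi,\eta)}.$$

Assume that $A$ has full row rank, that $c\ne0$, and that (1) has a solution. The multiplier rule shows that $c=A^Ty$ with $y>0$, and necessarily $y=(AA^T)^{-1}Ac$. Put

$$w_i:=y_i\sqrt{\Sigma_{ii}},\qquad i=1,\dots,s.$$

This vector does not depend on $R$. The substitution $Ax=\mu+D^{1/2}z$ turns (1) into (13), so that $\varphi(\xi)=y^T\mu+V^R(p)$.

**Theorem 4.1.** *Under these assumptions, let $L_0$ be the unique positive solution of*

$$\sum_{i=1}^s\Lambda\Big(\frac{w_i}{pL_0}\Big)=\log\frac1p.$$

*Keep $A$, $c$, $p$ and the marginal distributions of the Gaussian vector $\xi$ fixed. Then $|\nabla^+\varphi(\xi)|<\|w\|_1/f(q_p)$ for every $R$. As $R$ ranges over the nonnegative correlation matrices, the slope takes exactly the values in*

$$\Big[L_0,\ \frac{\|w\|_1}{f(q_p)}\Big),$$

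*and it equals $L_0$ only for independent components.*

*Proof.* We first show that $|\nabla^+\varphi(\xi)|=L(R)$. If $\Delta(\xi,\eta)=\delta<1-p$, every point that is feasible for $\xi$ at level $p+\delta$ is feasible for $\eta$ at level $p$. Hence

$$\varphi(\eta)-\varphi(\xi)\le V^R(p+\delta)-V^R(p).\tag{16}$$

To obtain equality, write $\xi=\mu+D^{1/2}X$ and choose $t<q_p$ with $\delta:=\Phi(t\mathbf 1)<1-p$. Take $T>t$ such that $T\|w\|_1\ge V^R(p+\delta)$. Let $X'$ equal $T\mathbf 1$ on the event $\{X\le t\mathbf 1\}$ and equal $X$ elsewhere. For $\eta:=\mu+D^{1/2}X'$, we have $\Delta(\xi,\eta)=\delta$.

Suppose that $\mathbb P(X'\le z)\ge p$. Since $X'\ge X$, it follows that $z\ge q_p\mathbf 1\ge t\mathbf 1$. Thus either $z\ge T\mathbf 1$, or $\mathbb P(X'\le z)=\Phi(z)-\delta$. In both cases $w^Tz\ge V^R(p+\delta)$, so (16) is an equality. Letting $t\to-\infty$ proves that the slope is $(V^R)'(p)=L(R)$.

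By Lemma 2.6, $w/L(R)$ is a gradient of $\Phi^R$ at level $p$. Lemma 2.1 gives the upper estimate. For $R\ge0$, Theorem 2.4 gives $L(R)\ge L_0$, with equality exactly when $R=I_s$. Finally, the continuity argument in the proof of Theorem 2.7 applies to every $w>0$. It shows that $L(R_\rho)$ passes continuously from $L_0$ to $\|w\|_1/f(q_p)$ as $\rho$ runs from $0$ to $1$. □

For $R\ge0$, Slepian's inequality says that the saving $V^{I_s}(p)-V^R(p)$ due to correlation is nonnegative. The preceding proof shows in addition that, unless $R=I_s$, this saving is strictly decreasing in $p$. Positive correlation lowers the cost of every safety level, but raises the cost of passing from one level to a higher one.

The same effect appears for the maximum of a Gaussian vector. Its $p$-quantile is the optimal value of (1) for $n=1$, $c=1$ and $A=\mathbf 1$.

**Corollary 4.2.** *Let $\xi$ be a regular $s$-dimensional Gaussian vector with arbitrary means, variances at least one and nonnegative covariances. Let $Q$ be the quantile function of $M:=\max_i\xi_i$, and let $M^*$ be the maximum of $s$ independent standard Gaussian variables. Then*

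$$Q(p')-Q(p)\ge q_{(p')^{1/s}}-q_{p^{1/s}}\qquad(0<p<p'<1),\tag{17}$$

*that is, $M$ dominates $M^*$ in the dispersive order. In particular, $\operatorname{Var}M\ge\operatorname{Var}M^*$, and for every $\varepsilon>0$,*

$$\sup_x\mathbb P(x<M\le x+\varepsilon)\le\sup_x\mathbb P(x<M^*\le x+\varepsilon).$$

*Proof.* We have $\mathbb P(M\le x)=\Phi^R(D^{-1/2}(x\mathbf 1-\mu))$. Since $\Sigma_{ii}\ge1$, estimate (11) shows that the density of $M$ at $Q(p)$ is at most $s\varkappa_s(p)$. This number is the density of $M^*$ at its own $p$-quantile $q_{p^{1/s}}$. Taking reciprocals and integrating over the level gives (17).

The variance inequality follows from

$$\operatorname{Var}M=\frac12\int_0^1\!\!\int_0^1(Q(p')-Q(p))^2\,dp\,dp'.$$

For the last assertion, apply (17) with $p=\mathbb P(M\le x)$ and $p'=\mathbb P(M\le x+\varepsilon)$. It provides an interval of length at most $\varepsilon$ in which $M^*$ lies with probability $p'-p$. □

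We close with the data of [10, Example 4.6].

**Example 4.3.** *Let $s=n=10$, $p=0.9$, $A=I_{10}$ and $c=\mathbf 1/\sqrt{10}$, and let all variances equal one. For independent components, the estimate obtained in [10] is $|\nabla^+\varphi(\xi)|\le39.6$. By Theorem 4.1, the exact value is*

$$L_0=\frac1{\sqrt{10}\,\varkappa_{10}(0.9)}\approx12.52.$$

*For every correlation matrix, the slope is smaller than $\sqrt{10}/f(q_{0.9})\approx18.02$. Nonnegative correlations produce every value between these two numbers and none below the first.*
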